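# Cube-root and Lipschitz rates for empirical solutions of a linear program with a semi-infinite probabilistic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a joint probabilistic constraint with one linear inequality for every direction in $\mathbb R^n$. The bounds in these inequalities are free decision variables, and the objective is linear with smooth positive weights. The distribution has a density satisfying smoothness and second order conditions, which hold for every nondegenerate normal distribution at every probability level. Under arbitrary perturbations, the solution is Hölder continuous in $L^1$ with the sharp rate $1/2$ with respect to the Kolmogorov distance. We show that empirical measures do strictly better. Solutions based on $N$ independent observations have an $L^1$ error of order $N^{-\min\{1/3,\,2/(n+1)\}}$, from above and from below, up to logarithmic factors. Thus the cube-root rate survives infinitely many inequalities and variables if $n\le5$. If $n\ge5$, empirical solutions satisfy a Lipschitz estimate in the Kolmogorov distance, up to a logarithmic factor and with high probability.

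**Key words.** probabilistic constraints – semi-infinite programming – sample average approximation – Lipschitz stability – cube-root asymptotics

## 1. Introduction

The subject of this paper is the program

$$(P)\qquad \min\{g(y)\mid y\in C(S),\ \mathbb P(\langle\xi,\theta\rangle\le y(\theta)\ \ \forall\theta\in S)\ge p\},\qquad g(y)=\int_S c\,y\,d\sigma .$$

The random vector $\xi$ takes values in $\mathbb R^n$, $n\ge2$, and has distribution $\mu$. Further, $S$ is the unit sphere with surface measure $\sigma$, the weight $c\in C^\infty(S)$ is positive, and $p\in(0,1)$. Replacing $S$ by $s$ directions gives a classical joint chance constraint, whose $s$ random inequalities are driven by $n$ factors. Program (P) describes this model for very large $s$. Probabilistic constraints with a continuum of inequalities arise, for instance, in optimal control [8].

The set $H(y)=\{z\mid\langle z,\theta\rangle\le y(\theta)\ \forall\theta\in S\}$ is compact and convex, and its support function $h_{H(y)}$ does not exceed $y$. Hence (P) asks for a convex set of probability at least $p$ with the smallest weighted mean of the worst-case values of linear functions. For constant $c$, the objective is proportional to the mean width, and in the plane to the perimeter.

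For a probability measure $\nu$, put $F_\nu(y)=\nu(H(y))$. The perturbed program is

$$(P_\nu)\qquad \min\{g(y)\mid y\in C(S),\ F_\nu(y)\ge p\}.$$

We write $\varphi(\nu)$ for its optimal value and $\Psi(\nu)$ for its solution set. The set $\Psi_\eta(\nu)$ consists of the feasible points with $g(y)\le\varphi(\nu)+\eta$. Solutions are compared in the norm $\|\cdot\|_1$ of $L^1(\sigma)$, and measures in the Kolmogorov distance

$$d_K(\mu,\nu)=\sup_{y\in C(S)}|F_\mu(y)-F_\nu(y)|.$$

Our main interest is the empirical measure $\nu_N$ of $N$ independent copies of $\xi$.

For finitely many linear inequalities and a convex-quadratic objective, Henrion and Römisch [9] proved Hölder continuity of $\Psi$ with rate $1/2$ under a strong convexity condition. They showed that suitable discrete measures attain this rate. Their Lipschitz estimates require either a single inequality or smooth perturbations measured in a stronger norm. In their simulations with two inequalities, empirical solutions did not show Lipschitz behaviour. This leaves the question of how much of the loss from $d_K$ to $\sqrt{d_K}$ is really incurred by sampling.

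Sample size bounds such as those of [13] concern feasibility and optimal values. With finitely many parameters, estimators defined by counting points in sets typically converge at the rate $N^{-1/3}$ [10]. For arbitrary convex sets, the established method combines quadratic growth with entropy bounds. It leads to $N^{-2/7}$ for $n=2$ and, up to a logarithm, to $N^{-1/(n+1)}$ for $n\ge3$; see [15], where sets are penalized by their volume. The latter rate is again the square root of the discrepancy over convex sets [18].

We determine the true exponent for (P). Under the regularity assumptions of Section 2, with probability tending to one, all $y\in\Psi(\nu_N)$ satisfy

$$\frac{N^{-\gamma}}{(\log N)^{2}}\le\|y-y^*\|_1\le L\,N^{-\gamma}(\log N)^{4/3},\qquad \gamma:=\min\Big\{\frac13,\frac2{n+1}\Big\},\tag{1}$$

where $y^*$ solves (P). This exponent is larger than the ones just mentioned in every dimension. For $n\ge5$ it is twice as large, and the square root disappears. To our knowledge, the exact exponent was not previously known for a probabilistic constraint with infinitely many inequalities and decision variables.

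The proof deforms the sample and the candidate solutions together. It then shows that the gain obtained by overfitting hardly changes under such a deformation. Several ideas are taken from elsewhere. Shearing a random environment, scale by scale, is the method used for random minimal surfaces in [5, 6]. There the law of the environment is invariant under the shear, and the same critical surface dimension $n-1=4$ occurs. Locating an estimator by comparing expected suprema is the approach of [4], and [12] identifies the bias as the obstacle to fast rates in least squares problems. Our duality step is modelled on the Aubin–Nitsche argument of numerical analysis. The additional ingredients are a deformation that respects convexity (Lemma 8) and an estimate that replaces the missing invariance (Lemma 11).

## 2. Hölder Stability

We first state our assumptions and the bound that holds for arbitrary perturbations. All proofs are in the appendix. For functions on $S$, the symbols $\nabla$ and $\nabla^2$ denote covariant derivatives. The regularity assumptions (RA) are:

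1. $\mu$ has a locally bounded density $\varrho$, and (P) has a unique solution $y^*$.
2. $y^*\in C^\infty(S)$, the matrix $\nabla^2y^*+y^*I$ is positive definite, and $\varrho$ is positive and of class $C^\infty$ near the boundary of $K^*:=H(y^*)$.
3. $\frac{d^2}{ds^2}F_\mu(y^*+s\psi)\big|_{s=0}<0$ for every nonzero $\psi\in C^\infty(S)$ with $\int c\psi\,d\sigma=0$.

Condition 3 is the usual second order sufficient condition. For a large class of measures, (RA) can be verified without knowing $y^*$.

**Proposition 1.** *Let $\varrho=e^{-V}$, where $V\in C^\infty(\mathbb R^n)$ has an everywhere positive definite Hessian. Then (RA) holds for every positive $c\in C^\infty(S)$ and every $p\in(0,1)$. This includes all nondegenerate normal distributions.*

The next theorem is the semi-infinite counterpart of Corollary 3 in [9]. It serves as our benchmark.

**Theorem 2.** *Under (RA) there are $L,\delta>0$ such that*

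$$\|y-y^*\|_1\le L\sqrt{d_K(\mu,\nu)}\qquad\text{whenever } y\in\Psi(\nu)\text{ and } d_K(\mu,\nu)<\delta .$$

Example 13 shows that the rate $1/2$ is sharp for every program satisfying (RA). Any improvement for $\nu_N$ must therefore use more than the size of $d_K(\mu,\nu_N)$.

## 3. Cube-Root and Lipschitz Stability for Empirical Measures

The following two theorems are our main results. The exponent $\gamma$ is the one defined in (1).

**Theorem 3.** *Under (RA) there is $L>0$ with the following property. Let $N\ge3$ and*

$$L\,N^{-\gamma}(\log N)^{4/3}\le b\le 1/L .$$

*Then, with probability at least $1-L\exp(-Nb^3/L)$,*

$$\|y-y^*\|_1+\mu\big(H(y)\,\triangle\,K^*\big)\le b\qquad\forall y\in\Psi_{b^2/L}(\nu_N).$$

The theorem concerns the plain empirical program at the prescribed level $p$. No smoothing or regularization is used. The exponent $Nb^3$ in the tail bound replaces the exponent $Nb^4$ that results from a Hölder rate $1/2$, as in formula (2) of [9].

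**Theorem 4.** *Under (RA) there is $\kappa>0$ such that the following statements hold with probability tending to one.*

1. *If $n\le4$, then $\|y-y^*\|_1\ge N^{-1/3}(\log N)^{-2}$ for all $y\in\Psi(\nu_N)$.*
2. *If $n\ge4$, then each of the quantities*
$$\inf_{y\in\Psi(\nu_N)}\|y-y^*\|_1,\qquad \varphi(\mu)-\varphi(\nu_N),\qquad d_K(\mu,\nu_N)$$
*is at least $\kappa N^{-2/(n+1)}$.*

Together these theorems give (1). They also show that, from dimension five on, solutions converge as fast as optimal values, apart from a logarithmic factor.

**Corollary 5.** *Assume (RA) and $n\ge5$. There is $L>0$ such that, with probability tending to one,*

$$\|y-y^*\|_1\le L(\log N)^{4/3}\min\{d_K(\mu,\nu_N),\ \varphi(\mu)-\varphi(\nu_N)\}\qquad\forall y\in\Psi(\nu_N).$$

Since Theorem 3 covers approximate solutions, it carries over to fine discretizations, with constants independent of the number of inequalities.

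**Corollary 6.** *Assume (RA). Partition $S$ into Borel sets $S_1,\dots,S_s$ of positive measure and diameter at most $N^{-2\gamma}$. Choose $\theta_i\in S_i$ and put $c_i=\int_{S_i}c\,d\sigma$. With probability tending to one, uniformly over these choices, every solution of*

$$\min\Big\{\sum_{i=1}^sc_iy_i\ \Big|\ y\in\mathbb R^s,\ \nu_N\big(\{z\mid\langle z,\theta_i\rangle\le y_i\ \forall i\}\big)\ge p\Big\}$$

*satisfies $\sum_ic_i|y_i-y^*(\theta_i)|\le LN^{-\gamma}(\log N)^{4/3}$, where $L$ depends only on $\mu$, $c$ and $p$.*

## 4. Illustration of the Stability Results

Let $c$ be constant, and let $\varrho(z)=q(|z|)$ be smooth and positive with $q'<0$ on $(0,\infty)$. This covers the standard normal distribution and also Student distributions, which are not log-concave. The empirical program looks for a polytope of least mean width that contains at least $pN$ observations.

By Urysohn's inequality [17], balls have the largest volume among convex bodies of given mean width. Among convex bodies of given volume, the centered ball alone has the largest probability. Hence $y^*\equiv R$, where $R$ is the $p$-quantile of $|\xi|$. On spherical harmonics of degree $k\ge1$, the quadratic form in condition 3 is a negative multiple of

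$$\frac{(k-1)(k+n-1)}{R}-\frac{q'(R)}{q(R)}>0 ,$$

so (RA) holds.

The table lists the orders of convergence, without logarithmic factors. Here $D$ is the Kolmogorov distance restricted to subsets of a large ball, which is all that the proof of Theorem 2 uses.

| $n$ | $D$ for $\nu_N$ | Hölder bound $\sqrt D$ | true error | true error as a power of $D$ |
|---|---|---|---|---|
| $2,\,3$ | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/3}$ | $2/3$ |
| $4$ | $N^{-2/5}$ | $N^{-1/5}$ | $N^{-1/3}$ | $5/6$ |
| $\ge5$ | $N^{-2/(n+1)}$ | $N^{-1/(n+1)}$ | $N^{-2/(n+1)}$ | $1$ |

Thus the non-Lipschitz behaviour observed in [9] persists up to $n=4$, and disappears on the scale of powers of $N$ afterwards.

A heuristic computation, which is not used in the proofs, explains the threshold. A cost-neutral deformation of amplitude $a$ and frequency $k$ loses probability of order $a^2k^2$. It has about $k^{n-1}$ degrees of freedom and can therefore gain about $\sqrt{ak^{n-1}/N}$ from the sample. These effects balance at $a=(k^{n-5}/N)^{1/3}$. For $n<5$ the lowest frequencies dominate. For $n>5$ the highest ones do, and convexity cuts them off at $a\approx k^{-2}$, that is, at $a\approx N^{-2/(n+1)}$.

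We do not claim that the logarithmic factors are optimal. Sharp rates in the uniform norm, additional constraints on $y$, and index sets of dimension below $n-1$ are not treated here.

## 5. Appendix

The letter $C$ denotes positive constants that depend only on $\mu,c,p$ and may change from line to line. Integrals without a specified measure are taken over $S$ with respect to $\sigma$. Sets called $K$ are nonempty, compact and convex, and $g(K):=g(h_K)$. We call $K$ *$\eta$-optimal* for $\nu$ if $h_K\in\Psi_\eta(\nu)$. If $y\in\Psi_\eta(\nu)$, then $H(y)$ is $\eta$-optimal and $\|y-h_{H(y)}\|_1\le C\eta$. It therefore suffices to study sets. Standard facts on support functions can be found in [17].

For $z_0,z\in K$ we have $h_K-\langle z_0,\cdot\rangle\ge\max\{0,\langle z-z_0,\cdot\rangle\}$. Hence

$$g(K)\ge C^{-1}\max_{z\in K}|z-z_0|-C|z_0|.\tag{2}$$

Every feasible set meets each ball of $\nu$-measure larger than $1-p$. Blaschke's selection theorem and the upper semicontinuity of $K\mapsto\nu(K)$ now give $\Psi(\nu)\ne\emptyset$ for every $\nu$.

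From here on we assume (RA), except in the proof of Proposition 1. For $u\in C^\infty(S)$, let $\|u\|_{C^2}$ be the largest of the uniform norms of $u$, $\nabla u$ and $\nabla^2u$. Put

$$K_u=H(y^*+u),\qquad x_u(\theta)=\nabla(y^*+u)(\theta)+(y^*+u)(\theta)\,\theta,\qquad M_u=\nabla^2(y^*+u)+(y^*+u)I .$$

Fix $a_0>0$ so small that, for $\|u\|_{C^2}\le3a_0$, the matrices $M_u$ are uniformly positive definite and the boundaries $\partial K_u$ stay in a compact set near which $\varrho$ is smooth and positive. Then $y^*+u$ is the support function of $K_u$, and $x_u(\theta)$ is its boundary point with normal $\theta$.

For $\|u\|_{C^2}\le a_0$, the map $(\theta,a)\mapsto x_u(\theta)+a\theta$, $|a|\le2a_0$, parametrizes a shell around $\partial K_u$. In these coordinates $\mu$ has the density

$$f_u(\theta,a)=\varrho(x_u(\theta)+a\theta)\det(M_u(\theta)+aI).$$

Moreover,

$$\frac d{ds}\mu(K_{u+s\psi})\Big|_{s=0}=\int\psi\,f_u(\cdot,0).\tag{3}$$

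Optimality of $y^*$ implies that $\mu(K^*)=p$ and that $c$ is a positive multiple of $f_0(\cdot,0)$. We scale the objective so that $c=f_0(\cdot,0)$. Define

$$\mathcal L\psi:=-\frac d{ds}f_{s\psi}(\cdot,0)\Big|_{s=0}=-c\Big[\operatorname{tr}\big(M_0^{-1}(\nabla^2\psi+\psi I)\big)+\big\langle\nabla\log\varrho(x_0),\nabla\psi+\psi\theta\big\rangle\Big].$$

This operator is elliptic and has smooth coefficients. By (3), $-\int\chi\,\mathcal L\psi$ is the mixed second derivative of $\mu(K_{s\psi+t\chi})$ at zero. Thus $\mathcal L$ is symmetric, and condition 3 reads $\int\psi\,\mathcal L\psi>0$.

To a set $K$ we associate $v=h_K-y^*$. If $\|v\|_\infty\le a_0$, we also put

$$r(\theta)=\max\{a\in[-a_0,a_0]\mid x_0(\theta)+a\theta\in K\}.$$

Then $-\|v\|_\infty\le r\le v$. Inside the shell $|a|\le a_0$, the set $K$ is given by $a\le r(\theta)$. For $b,e>0$, let

$$\mathcal K(b,e)=\Big\{K\ \Big|\ \|v\|_\infty\le a_0,\ \ \|r\|_1\le b,\ \ \|v-r\|_1+\|r\|_2^2+\Big|\int cv\Big|\le e\Big\}.$$

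Finally, fix a closed ball $B_0$ with $\mu(B_0)>1-p/2$. By (2), there is a closed ball $B\supseteq B_0\cup K_{3a_0}$ containing every $K$ that meets $B_0$ and satisfies $g(K)\le\varphi(\mu)+1$. We set

$$D(\nu)=\sup_{K\subseteq B}|\nu(K)-\mu(K)|\le d_K(\mu,\nu).$$

**Lemma 7.** *Let $K$ be $\eta$-optimal for $\nu$. Then $\|v\|_\infty\to0$ uniformly as $D(\nu)+\eta\to0$. Moreover, there is $C_0$ such that, if $D(\nu)+\eta$ is small enough and $b\ge\max\{\|v\|_1,D(\nu)+\eta\}$, then*

$$K\in\mathcal K\big(C_0b,\ C_0(D(\nu)+\eta+b^{1+1/n})\big).$$

*Proof.* Write $D=D(\nu)$. By (3), the set $K_a$ with the constant function $a=CD$ is feasible for $\nu$. Hence $g(K)\le\varphi(\mu)+CD+\eta$. Since $K$ meets $B_0$, it lies in $B$, and so $\mu(K)\ge p-D$. Compactness and the uniqueness of $y^*$ give the first assertion.

In shell coordinates, $\mu(K)-p=\int cr+O(\|r\|_2^2)$. Therefore

$$-D-C\|r\|_2^2\le\int cr\le\int cv\le CD+\eta .$$

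As $v\ge r$, it follows that $\|v-r\|_1+|\int cv|\le C(D+\eta+\|r\|_2^2)$. We have $\|r\|_2^2\le\|v\|_\infty\|r\|_1$ with $\|v\|_\infty$ small, so $\|r\|_1\le Cb$. The functions $v$ are uniformly Lipschitz on the $(n-1)$-dimensional sphere, which yields $\|v\|_\infty\le C\|v\|_1^{1/n}$. Thus $\|r\|_2^2\le Cb^{1+1/n}$. □

We now introduce the deformation. For $w\in C^\infty(S)$ with $\|w\|_{C^2}\le a_0$ and $0\le\varepsilon\le1/2$, put

$$K'=(1-\varepsilon)K+\varepsilon K_w,\qquad\text{so that}\qquad g(K')=g(K)+\varepsilon\int c\,(w-v).\tag{4}$$

Let $\Omega$ consist of $S\times[-a_0,a_0]$ and two additional points, *in* and *out*. Define $\pi':\mathbb R^n\to\Omega$ on a shell by

$$\pi'\big(x_{\varepsilon w}(\theta)+(1-\varepsilon)a\theta\big)=(\theta,a),$$

and send the points enclosed by this shell to *in* and all remaining points to *out*. Let $\pi$ be the same map for $\varepsilon=0$. Denote by $P'$ and $P$ the images of $\mu$ under $\pi'$ and $\pi$. For $\|v\|_\infty\le a_0$, put

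$$A_K=\{\textit{in}\}\cup\{(\theta,a)\mid a\le r(\theta)\},\qquad \Delta(K)=P'(A_K)-P(A_K).$$

It is essential that $\pi'$ does not depend on $K$.

**Lemma 8.** *One has $\pi^{-1}(A_K)=K$, $(\pi')^{-1}(A_K)\subseteq K'$ and $(\pi')^{-1}(A_{K^*})=K_{\varepsilon w}$. Further, $|P'(E)-P(E)|\le C\varepsilon P(E)$ for all measurable $E\subseteq\Omega$. For $K\in\mathcal K(b,e)$,*

$$\Big|\Delta(K)-\varepsilon\Big(\int cw-\int v\,\mathcal Lw\Big)\Big|\le C\varepsilon\,(\varepsilon\|w\|_\infty+\varepsilon b+e).\tag{5}$$

*Proof.* The two identities follow from the definitions. For $a\le r(\theta)$ we have

$$x_{\varepsilon w}(\theta)+(1-\varepsilon)a\theta=(1-\varepsilon)\big(x_0(\theta)+a\theta\big)+\varepsilon x_w(\theta)\in K'.$$

The preimage of *in* also lies in $K'$, because $h_{K'}\ge y^*+\varepsilon w-(1-\varepsilon)a_0$.

On $S\times[-a_0,a_0]$, the density of $P'$ is

$$(1-\varepsilon)f_{\varepsilon w}(\theta,(1-\varepsilon)a)=(1+O(\varepsilon))f_0(\theta,a).$$

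The two additional points have positive $P$-mass, and these masses change by $O(\varepsilon)$. This proves the comparison of $P'$ with $P$.

Next, with oriented inner integrals,

$$\Delta(K)=\mu(K_{\varepsilon w})-\mu(K^*)+\int\Big[\int_0^r(f_{\varepsilon w}-f_0)\,da-\int_{(1-\varepsilon)r}^rf_{\varepsilon w}\,da\Big].$$

By (3), the first difference equals $\varepsilon\int cw+O(\varepsilon^2\|w\|_\infty)$. The density $f_u(\theta,a)$ is a smooth function of $a$ and of the derivatives of $u$ at $\theta$ up to order two. Hence

$$f_{\varepsilon w}-f_0=-\varepsilon\mathcal Lw+O(\varepsilon^2+\varepsilon|a|),\qquad f_{\varepsilon w}=c+O(\varepsilon+|a|).$$

The square bracket is therefore $-\varepsilon r\,\mathcal Lw-\varepsilon cr+O(\varepsilon^2|r|+\varepsilon r^2)$. Since $|\int cr|\le Ce$ and $|\int(v-r)\mathcal Lw|\le Ce$, we obtain (5). □

Below, $\varepsilon$ is always so small that the factor $C\varepsilon$ in the comparison of $P'$ with $P$ is at most $1/2$.

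The next lemma recovers $\|v\|_1$ from the linear term in (5). Let $\Gamma_j$ be the set of spherical polynomials $\psi$ of degree at most $2^j$ with

$$\int c\psi=0,\qquad\|\psi\|_\infty\le\tfrac12a_04^{-j}.$$

Bernstein's inequality for trigonometric polynomials, applied on great circles, gives $\|\psi\|_{C^2}\le a_0/2$. Put $R_j(K)=\max_{\psi\in\Gamma_j}\int v\,\mathcal L\psi$. The set $\Gamma_j$ is the unit ball of a normed space of dimension at most $C2^{j(n-1)}$. It therefore has a $1/2$-net $\Gamma_j'\subseteq\Gamma_j$ with

$$\log|\Gamma_j'|\le C2^{j(n-1)},\qquad R_j(K)\le2\max_{\psi\in\Gamma_j'}\Big(-\int v\,\mathcal L\psi\Big).\tag{6}$$

**Lemma 9.** *If $\|v\|_\infty\le a_0$, then for every integer $J\ge0$*

$$\|v\|_1\le C\Big(\Big|\int cv\Big|+\sum_{j=0}^JR_j(K)+4^{-J}\Big).$$

*Proof.* The map $(\chi,\alpha)\mapsto(\mathcal L\chi+\alpha c,\int c\chi)$ from $W^{2,2}(S)\times\mathbb R$ to $L^2(S)\times\mathbb R$ is Fredholm of index zero. Elements of its kernel are smooth, so the kernel is trivial by condition 3. We can thus solve

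$$\mathcal L\chi+\alpha c=\operatorname{sgn}v,\qquad\int c\chi=0,$$

with $\|\chi\|_{W^{2,2}}+|\alpha|\le C$.

A parametrix of $\mathcal L$ maps $L^\infty$ boundedly into the Zygmund space $C^2_*=B^2_{\infty,\infty}$ ([20], Ch. 13, Sect. 8). Hence $\|\chi\|_{C_*^2}\le C$. Consequently, for each $m\ge1$, the function $\chi$ is within uniform distance $Cm^{-2}$ of a function of $C^3$-norm at most $Cm$. By Jackson's theorem on the sphere [16], a $C^3$ function is within $Cm^{-3}$ times its norm of a polynomial of degree $m$.

We obtain polynomials $q_j$ of degree at most $2^j$ with $\|\chi-q_j\|_\infty\le C4^{-j}$. After subtracting constants, we may assume $\int cq_j=0$. With $q_{-1}=0$ we have $q_j-q_{j-1}\in C\Gamma_j$, and so

$$\|v\|_1=\alpha\int cv+\int v\,\mathcal L\chi\le C\Big|\int cv\Big|+C\sum_{j\le J}R_j(K)+\int v\,\mathcal L(\chi-q_J).$$

It remains to show that $|\int v\,\mathcal L\phi|\le C\|\phi\|_\infty$ for continuous $\phi\in W^{2,2}(S)$. By approximation, we may assume that $h_K$ is smooth. The matrix $\nabla^2h_K+h_KI$ is positive semidefinite, and its trace has integral $(n-1)\int h_K\le C$. Also $h_K$ and $\nabla h_K$ are uniformly bounded. Thus $\|\mathcal Lv\|_1\le C$, and the symmetry of $\mathcal L$ completes the proof. □

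Theorems 2 and 3 use the same step sizes. Given small $\lambda,b,e>0$, let $J$ be the largest integer with $4^J\le1/(\sqrt\lambda\,b)$. For $0\le j\le J$, put

$$\varepsilon_j=\lambda b\,4^j\Big(2^{-j}+\frac1{J+1}\Big),\qquad \zeta_j=\varepsilon_j4^{-j}+\varepsilon_jb+e+\frac{\lambda^2b^2}{\varepsilon_j}.$$

Then $\sum\varepsilon_j\le3\sqrt\lambda$, $\sum\varepsilon_j4^{-j}\le3\lambda b$ and $\sum\varepsilon_j^{-1}\le2/(\lambda b)$. It follows that

$$\sum_{j\le J}\zeta_j+4^{-J}\le12\sqrt\lambda\,b+(J+1)e.\tag{7}$$

To $\psi\in\Gamma_j$ we assign the deformation with

$$\varepsilon=\varepsilon_j,\qquad w=\psi-\frac{e+4\lambda^2b^2/\varepsilon_j}{\int c}.$$

For small $b$ and $e$ we have $\|w\|_{C^2}\le a_0$. By (4) and (5), every $K\in\mathcal K(3C_0b,e)$ satisfies

$$g(K')\le g(K)-4\lambda^2b^2,\qquad\Delta(K)\ge\varepsilon_j\Big(-\int v\,\mathcal L\psi-C\zeta_j\Big).\tag{8}$$

Here $C$ does not depend on $\lambda$. Constants that may depend on $\lambda$ are written $C_\lambda$.

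*Proof of Theorem 2.* Let $K$ be optimal for $\nu$ and put $b=\|v\|_1$. By Lemma 7, $b$ is as small as we wish when $D(\nu)$ is small. Suppose that $b>0$ and $D(\nu)\le\lambda^2b^2$. Then $K\in\mathcal K(C_0b,e)$ with $e=2C_0b^{1+1/n}$.

Each set $K'$ in (8) is cheaper than $K$, so $\nu(K')<p\le\nu(K)$. Lemma 8 gives

$$\Delta(K)\le\mu(K')-\mu(K)\le2\lambda^2b^2 .$$

Hence $R_j(K)\le C\zeta_j$ by (8). Lemma 9 and (7) yield

$$b\le C\sqrt\lambda\,b+C_\lambda b^{1+1/n}\log(1/b).$$

This is impossible for a sufficiently small fixed $\lambda$ and small $b$. Thus $b\le\lambda^{-1}\sqrt{D(\nu)}$. □

We turn to empirical measures. For a probability measure $Q$, let $Q_N$ be the empirical measure of $N$ independent points with law $Q$. Put

$$\delta_N=N^{-2/(n+1)}+N^{-1/2}\log N .$$

The following bound is classical (cf. [7, 18]).

**Lemma 10.** *One has $\mathbb E\,D(\nu_N)\le C\delta_N$. If $Q\le2P$ is a probability measure on $\Omega$, then $\mathbb E\sup_A|Q_N(A)-Q(A)|\le C\delta_N$, where $A$ runs through the sets $A_K$ and $A_K\triangle A_{K^*}$.*

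*Proof.* By Bronshtein's theorem ([7], Sect. 8.4), the convex subsets of $B$ are covered by $\exp(H_k)$ brackets of volume at most $2^{-k}$, where $H_k=C2^{k(n-1)/2}$. These induce brackets of measure at most $C2^{-k}$ for each of the families in question. Chaining up to level $k_0$, with Bernstein's inequality for each link, bounds the expected supremum by

$$C2^{-k_0}+C\sum_{k=0}^{k_0}\Big(\sqrt{2^{-k}H_k/N}+H_k/N\Big).$$

Choose $2^{-k_0}$ of order $N^{-2/(n+1)}$. □

The next lemma is the main probabilistic observation. A direct comparison of its two expectations would produce an error of order $\delta$. The additional factor $\kappa$ is what removes the square root.

**Lemma 11.** *Let $\mathcal A$ be a nonempty countable family of measurable sets and $N\ge2$. Let $P,P'$ be any probability measures with $|P'(E)-P(E)|\le\kappa P(E)$ for all measurable $E$, where $\kappa\le1/2$. Suppose that*

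$$\mathbb E\sup_{A\in\mathcal A}|Q_{N-1}(A)-Q(A)|\le\delta$$

*for every convex combination $Q$ of $P$ and $P'$. Then*

$$\mathbb E\max_{A\in\mathcal A}P_N'(A)-\mathbb E\max_{A\in\mathcal A}P_N(A)\ge\inf_{A\in\mathcal A}\big(P'(A)-P(A)\big)-2\kappa\delta .$$

*Proof.* Let $z_1,\dots,z_N$ be independent with law $Q=(1-s)P+sP'$. Let $T_k$ be the largest number of points among $z_1,\dots,z_k$ contained in one member of $\mathcal A$. Let $U$ be the union of all members attaining $T_{N-1}$, and let $\hat A$ be the first of them in a fixed enumeration. Since the counts are integers,

$$T_N=T_{N-1}+\mathbf 1_U(z_N).$$

The expectation $\mathbb E\,T_N$ is a polynomial in $s$. By symmetry in the observations, and because $P'-P$ has total mass zero,

$$\frac1N\frac d{ds}\mathbb E\,T_N=\mathbb E\big[(P'-P)(U)\big]\ge\inf_{A}(P'-P)(A)-2\kappa\,\mathbb E\,Q(U\setminus\hat A).\tag{9}$$

In the last step we used $P\le2Q$.

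Deleting a uniformly chosen observation shows that $\mathbb E\,T_{N-1}\ge\frac{N-1}N\mathbb E\,T_N$. Therefore

$$\mathbb E\,Q(U)=\mathbb E\,T_N-\mathbb E\,T_{N-1}\le\frac{\mathbb E\,T_{N-1}}{N-1}=\mathbb E\,Q_{N-1}(\hat A)\le\mathbb E\,Q(\hat A)+\delta .$$

Thus $\mathbb E\,Q(U\setminus\hat A)\le\delta$. Integrating (9) over $s\in[0,1]$ proves the lemma. □

**Proposition 12.** *Let $\mathcal C\subseteq\mathcal K(b,e)$ be deterministic, nonempty and countable, with $b\ge\delta_N$. Fix a deformation $(w,\varepsilon)$ and put*

$$Z=(\nu_N-\mu)(K_{\varepsilon w})-(\nu_N-\mu)(K^*).$$

*For $\tau\ge1$, with probability at least $1-C\exp(-\tau)$,*

$$\max_{K\in\mathcal C}\nu_N(K')-\max_{K\in\mathcal C}\nu_N(K)\ge Z+\inf_{K\in\mathcal C}\Delta(K)-C\Big(\varepsilon\delta_N+\sqrt{\frac{b\tau}N}+\frac\tau N\Big).$$

*Proof.* Realize $P_N$ and $P_N'$ as the images of $\nu_N$ under $\pi$ and $\pi'$. Put $X=\max_{\mathcal C}P_N(A_K)$ and $X'=\max_{\mathcal C}P_N'(A_K)$. By Lemma 8, the left-hand side is at least $X'-X$. Lemmas 8, 10 and 11 give

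$$\mathbb E(X'-X)\ge\inf_{\mathcal C}\Delta-C\varepsilon\delta_N .$$

We use Talagrand's inequality ([19], Th. 1.4) in the following form. For a countable family of functions $|\phi|\le1$ and independent $z_i$, the variable $\sup_\phi\sum_i\phi(z_i)$ is within $C(\sqrt{W\tau}+\tau)$ of its mean with probability at least $1-C\exp(-\tau)$. Here $W=\mathbb E\sup_\phi\sum_i\phi(z_i)^2$, and the functions need not be centered.

Apply this to $\phi=\mathbf 1_{A_K}-\mathbf 1_{A_{K^*}}$, under $P$ and under $P'$. Since $\|r\|_1\le b$, Lemma 10 gives $W\le CNb$. Thus both $X-\nu_N(K^*)$ and $X'-\nu_N(K_{\varepsilon w})$ are within $C(\sqrt{b\tau/N}+\tau/N)$ of their means. Subtracting the two estimates gives the assertion. □

*Proof of Theorem 3.* We will choose first a small $\lambda$, then a small $b_0$ and a large $L_1$. Fix $b$ with

$$L_1N^{-\gamma}(\log N)^{4/3}\le b\le b_0 ,$$

and put $\eta=\lambda^2b^2$. We show that, with probability at least $1-2\exp(-\lambda^4Nb^3/2)$,

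$$\text{no $\eta$-optimal set for $\nu_N$ satisfies } b<\|v\|_1\le2b.\tag{10}$$

*Step 1: localization.* By Lemma 10 and the bounded differences inequality,

$$D(\nu_N)\le C\delta_N+b^{3/2}\tag{11}$$

with probability at least $1-\exp(-2Nb^3)$. Suppose that (11) holds and (10) fails. Outer approximation gives a $2\eta$-optimal polytope $\hat K$ with rational vertices and $b<\|h_{\hat K}-y^*\|_1\le3b$. By Lemma 7, $\hat K\in\mathcal K(3C_0b,e)$ for the deterministic value

$$e=C(\delta_N+b^{1+1/n})\ge\delta_N .$$

*Step 2: comparison at each scale.* Put

$$\omega_j=\sqrt{b\,2^{j(n-1)}/N}+2^{j(n-1)}/N .$$

Let $j\le J$, $\psi\in\Gamma_j'$, and $t\in\eta\mathbb Z$ with $|t-\varphi(\mu)|\le1$. Let $\mathcal C(j,\psi,t)$ consist of the rational polytopes $K\in\mathcal K(3C_0b,e)$ with

$$g(K)\le t,\qquad-\int v\,\mathcal L\psi\ge C_1(\zeta_j+\omega_j/\varepsilon_j).$$

If this class is nonempty, apply Proposition 12 with the deformation used in (8) and with $\tau=\log|\Gamma_j'|+\lambda^4Nb^3$. By (6),

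$$\sqrt{b\tau/N}+\tau/N\le C(\omega_j+\lambda^2b^2).$$

Moreover, $\mu(K_{\varepsilon_jw}\triangle K^*)\le C\varepsilon_j\|w\|_\infty\le Cb$. Bernstein's inequality therefore gives $Z\ge-C(\omega_j+\lambda^2b^2)$ outside an event of probability $\exp(-\tau)$. In view of (8), a sufficiently large $C_1$, independent of $\lambda$, ensures that

$$\max_{K\in\mathcal C(j,\psi,t)}\nu_N(K')\ge\max_{K\in\mathcal C(j,\psi,t)}\nu_N(K)\tag{12}$$

outside an event of probability $C\exp(-\tau)$.

There are at most $C_\lambda N$ values of $t$, and $J+1\le C_\lambda\log N$. Also $Nb^3\ge L_1^3(\log N)^4$. For large $L_1$, a union bound shows that (12) holds for all nonempty classes with probability at least $1-\exp(-\lambda^4Nb^3/2)$. We work on this event.

Let $t$ be the least multiple of $\eta$ with $t\ge g(\hat K)$. Then $|t-\varphi(\mu)|\le e+\eta\le1$ and $t\le\varphi(\nu_N)+3\eta$. By (8), every $K\in\mathcal C(j,\psi,t)$ satisfies $g(K')\le t-4\eta<\varphi(\nu_N)$, and hence $\nu_N(K')<p$. By (12), the feasible set $\hat K$ belongs to none of the classes with this $t$. Using (6), we conclude that

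$$R_j(\hat K)\le2C_1(\zeta_j+\omega_j/\varepsilon_j)\qquad(0\le j\le J).$$

*Step 3: summation.* Lemma 9 and (7) now give

$$b\le C\sqrt\lambda\,b+C(J+1)(\delta_N+b^{1+1/n})+C\sum_{j\le J}\frac{\omega_j}{\varepsilon_j}.\tag{13}$$

Since $1/\gamma=\max\{3,(n+1)/2\}$, all $j\le J$ satisfy

$$4^j\le C_\lambda/b,\qquad2^{j(n-5)}\le C_\lambda b^{3-1/\gamma}.$$

Together with $\varepsilon_j\ge\lambda b4^j/(J+1)$ and $Nb^{1/\gamma}\ge L_1^3(\log N)^4$, this yields

$$\sum_{j\le J}\frac{\omega_j}{\varepsilon_j}\le C_\lambda(J+1)^2\,b\,\Big[(Nb^{1/\gamma})^{-1/2}+(Nb^{1/\gamma})^{-1}\Big]\le C_\lambda L_1^{-3/2}\,b .$$

Because $\delta_N\le CN^{-\gamma}$ and $J+1\le C_\lambda\log(1/b)$, the middle term of (13) is at most

$$C_\lambda\big(L_1^{-1}+b^{1/n}\log(1/b)\big)\,b .$$

We can therefore choose $\lambda$, and then $b_0$ and $L_1$, so that each of the three terms in (13) is at most $b/4$. This contradiction proves (10).

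*Step 4: conclusion.* Apply (10) to all numbers $2^kb\le b_0$, $k\ge0$. The failure probabilities sum to at most $C\exp(-Nb^3/C)$. If $b$ is small enough, (11) and Lemma 7 exclude $\|v\|_1>b_0$. Hence every $\eta$-optimal set satisfies $\|v\|_1\le b$. By Lemma 7 it also satisfies $\mu(K\triangle K^*)\le C\|r\|_1\le Cb$. Passing from sets to functions and replacing $b$ by $b/C$ proves the theorem. □

*Proof of Theorem 4.* *Statement 1.* Fix $m\in\mathbb N$. Choose nonzero smooth functions $\psi_1,\dots,\psi_m$ with disjoint supports, $\int c\psi_i=0$ and $\|\psi_i\|_{C^2}\le a_0/2$. Put

$$b=\frac{N^{-1/3}}{(\log N)^2},\qquad\varepsilon=\frac{N^{-1/3}}{\sqrt{\log N}},\qquad\eta=\frac1N,\qquad e=C(\delta_N+b^{1+1/n}).$$

Since $n\le4$, we have $e=o(b)$. With probability tending to one, $D(\nu_N)\le C\delta_N$. On this event, suppose that some solution has $\|v\|_1\le b$. Outer approximation and Lemma 7 give an $\eta$-optimal rational polytope $\hat K\in\mathcal K(2C_0b,e)$.

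For $t\in\eta\mathbb Z$ with $|t-\varphi(\mu)|\le1$, let $\mathcal C_t$ be the class of rational polytopes in $\mathcal K(2C_0b,e)$ with $g(K)\le t$. Consider the deformations $(w_i,\varepsilon)$, where

$$w_i=\psi_i-\frac{e+4\eta/\varepsilon}{\int c}.$$

By (4), they lower the cost of each member of $\mathcal C_t$ by at least $4\eta$. By (5), $|\Delta(K)|\le C\varepsilon^2$. Apply Proposition 12 with $\tau=2\log N$. With probability tending to one, for all $i$ and all nonempty $\mathcal C_t$,

$$\max_{\mathcal C_t}\nu_N(K')-\max_{\mathcal C_t}\nu_N(K)\ge Z_i-o\big(\sqrt{\varepsilon/N}\big).\tag{14}$$

Here $Z_i$ is the variable $Z$ belonging to $w_i$. It does not depend on $t$, and the error term is deterministic.

The sets $K_{\varepsilon w_i}\triangle K^*$ have measure $\varepsilon\int c|\psi_i|+o(\varepsilon)$, and their pairwise intersections have measure $o(\varepsilon)$. As $N\varepsilon\to\infty$, Lindeberg's theorem shows that $\sqrt{N/\varepsilon}\,(Z_1,\dots,Z_m)$ converges in law to a vector of independent, centered, nondegenerate normal variables. With limiting probability $1-2^{-m}$, the right-hand side of (14) is thus positive for some $i$.

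Take for $t$ the least multiple of $\eta$ with $t\ge g(\hat K)$. Then (14) produces a feasible set of cost at most $t-4\eta<\varphi(\nu_N)$, which is impossible. The probability that some solution has $\|v\|_1\le b$ therefore has upper limit at most $2^{-m}$. Let $m\to\infty$.

*Statement 2.* Put $a=N^{-1/2}\log N$ and $d=\kappa_0N^{-2/(n+1)}$ with a small constant $\kappa_0$. Since $n\ge4$, we have $a=o(d)$. With probability tending to one, $\nu_N(K_a)\ge p$ and the shell $K_a\setminus K_{a-d}$ contains at most $CNd$ observations. Let $K$ be the convex hull of the observations in $K_a$.

If $z=x_0(\theta_0)+a'\theta_0$ lies in this shell, positive curvature gives

$$\langle z,\theta\rangle\le y^*(\theta)+a-C^{-1}|\theta-\theta_0|^2\qquad\forall\theta\in S.$$

Hence $h_K\le y^*+a-d$ outside a set of measure at most $CNd\cdot d^{(n-1)/2}$. For small $\kappa_0$, this measure is at most $\sigma(S)/2$. Since $K$ is feasible and $h_K\le y^*+a$ everywhere,

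$$\varphi(\nu_N)\le g(K)\le\varphi(\mu)+Ca-d/C .$$

This bounds the difference of the optimal values from below. It also bounds the error of every solution, because $\varphi(\mu)-g(y)\le C\|y-y^*\|_1$. Finally, $\nu_N(K)=\nu_N(K_a)$, whereas $\mu(K_a\setminus K)\ge d/C$ in shell coordinates. Thus $d_K(\mu,\nu_N)\ge D(\nu_N)\ge d/(2C)$. □

*Proof of Corollary 6.* A solution has the form $y_i=h_K(\theta_i)$, where $K$ is the convex hull of the observations it satisfies. This set minimizes $g_s(K):=\sum_ic_ih_K(\theta_i)$ subject to $\nu_N(K)\ge p$. For every $K$,

$$|g_s(K)-g(K)|\le CN^{-2\gamma}\max_{z\in K}|z| .$$

When $N$ is large and $D(\nu_N)$ is small, (2) places the minimizers of $g_s$ and of $g$ in a fixed ball. Hence $K$ is $CN^{-2\gamma}$-optimal for $\nu_N$. Apply Theorem 3 with the smallest admissible $b$, and use the Lipschitz continuity of $v$ to pass from the integral to the sum. □

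*Proof of Proposition 1.* Let $K^0,K^1$ be convex bodies in a ball on which the Hessian of $V$ is at least $\kappa I$, $\kappa>0$. Let $\mu^0,\mu^1$ be the normalized restrictions of $\mu$ to them. Entropy relative to $\mu$ is $\kappa$-convex along the displacement interpolation of these measures [14]. It equals $-\log\mu(K^i)$ at the endpoints, and the midpoint is supported in $(K^0+K^1)/2$. With $W_2$ denoting the quadratic Wasserstein distance, this gives the known inequality

$$\log\mu\Big(\frac{K^0+K^1}2\Big)\ge\frac{\log\mu(K^0)+\log\mu(K^1)}2+\frac\kappa8W_2^2(\mu^0,\mu^1).\tag{15}$$

The midpoint of two different solutions would have the optimal cost and probability larger than $p$. It could then be shrunk, which contradicts optimality. This proves condition 1.

Let $S_\mu$ be the image, under the Gauss map, of surface measure on $\partial K^*$ weighted by $\varrho$. The weighted version of Aleksandrov's variational lemma [11] states that

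$$\frac d{ds}F_\mu(y^*+s\phi)\Big|_{s=0}=\int\phi\,dS_\mu\qquad\forall\phi\in C(S).$$

Optimality therefore gives $S_\mu=\alpha c\,\sigma$ for some $\alpha>0$. In particular, the ordinary surface area measure of $K^*$ has a density bounded above and below by positive constants.

By Caffarelli's regularity theory [1–3], the support function of such a body is of class $C^{1,\beta}$ for some $\beta>0$. It has Hölder continuous second derivatives if the density is also Hölder continuous. Here the density is $\alpha c/\varrho(x_0)$, so the second statement applies as well. Thus

$$\det(\nabla^2y^*+y^*I)=\alpha c/\varrho(x_0)>0$$

holds classically, and Schauder estimates give $y^*\in C^\infty(S)$. This is condition 2.

Formula (3) and the normalization $c=f_0(\cdot,0)$ did not use condition 3, so they are now available. Let $\psi\ne0$ be smooth with $\int c\psi=0$, and put $m(s)=\mu(K_{s\psi})$. Then $m'(0)=0$. Apply (15) to $K^0=K_{-s\psi}$ and $K^1=K_{s\psi}$. Choose $\phi\in C_c^\infty(\mathbb R^n)$ with $\phi(x_0(\theta))=\psi(\theta)$. As in (3),

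$$\int\phi\,d(\mu^1-\mu^0)=\frac{2s}p\int c\psi^2+o(s).$$

Since $\phi$ is Lipschitz, $W_2(\mu^0,\mu^1)$ is at least a positive multiple of $|s|$ for small $s$. Now (15) gives $(\log m)''(0)<0$. Hence $m''(0)<0$, which is condition 3. □

**Example 13.** Assume (RA). Fix a nonzero smooth $\psi$ with $\int c\psi=0$, and put $E=\{\psi\ge\frac12\max\psi\}$. For small $a>0$, we have $g(K_{a\psi})=\varphi(\mu)$ and, by (3), $\mu(K_{a\psi})\ge p-C_2a^2$ with a constant $C_2>0$. Let $\sigma_a$ be the image of normalized surface measure on $E$ under $x_{a\psi}$. Put

$$\nu=(1-t)\mu+t\sigma_a,\qquad t=\frac{C_2a^2}{1-p}.$$

Then $d_K(\mu,\nu)\le t$, and $K_{a\psi}$ is feasible for $\nu$. Every optimal set $K$ for $\nu$ therefore has $g(K)\le\varphi(\mu)$. By the uniqueness of $y^*$, this forces $\mu(K)\le p$, and hence $\sigma_a(K)\ge p$. It follows that $h_K\ge y^*+a\psi$ on a subset of $E$ of measure at least $p\,\sigma(E)$. Consequently,

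$$\|h_K-y^*\|_1\ge\tfrac12\,p\,\sigma(E)\,a\max\psi\ge\kappa\sqrt{d_K(\mu,\nu)},$$

with $\kappa>0$ independent of $a$. The rate in Theorem 2 is thus sharp, also in the dimensions covered by Corollary 5.

## References

[1] Caffarelli, L.A.: A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity. Ann. Math. **131**, 129–134 (1990)

[2] Caffarelli, L.A.: Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. Ann. Math. **131**, 135–150 (1990)

[3] Caffarelli, L.A.: Some regularity properties of solutions of Monge Ampère equation. Comm. Pure Appl. Math. **44**, 965–969 (1991)

[4] Chatterjee, S.: A new perspective on least squares under convex constraint. Ann. Statist. **42**, 2340–2381 (2014)

[5] Dembin, B., Elboim, D., Hadas, D., Peled, R.: Minimal surfaces in random environment. Preprint (2024)

[6] Dembin, B., Elboim, D., Peled, R.: Minimal surfaces in strongly correlated random environments. Preprint (2025)

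[7] Dudley, R.M.: Uniform Central Limit Theorems. Cambridge University Press, 1999

[8] Farshbaf-Shaker, M.H., Henrion, R., Hömberg, D.: Properties of chance constraints in infinite dimensions with an application to PDE constrained optimization. Set-Valued Var. Anal. **26**, 821–841 (2018)

[9] Henrion, R., Römisch, W.: Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints. Math. Program. **100**, 589–611 (2004)

[10] Kim, J., Pollard, D.: Cube root asymptotics. Ann. Statist. **18**, 191–219 (1990)

[11] Kryvonos, L., Langharst, D.: Weighted Minkowski's existence theorem and projection bodies. Trans. Amer. Math. Soc. **376**, 8447–8493 (2023)

[12] Kur, G., Putterman, E., Rakhlin, A.: On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508 (2023)

[13] Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. **19**, 674–699 (2008)

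[14] McCann, R.J.: A convexity principle for interacting gases. Adv. Math. **128**, 153–179 (1997)

[15] Polonik, W.: Measuring mass concentrations and estimating density contour clusters – an excess mass approach. Ann. Statist. **23**, 855–881 (1995)

[16] Ragozin, D.L.: Constructive polynomial approximation on spheres and projective spaces. Trans. Amer. Math. Soc. **162**, 157–170 (1971)

[17] Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, 2014

[18] Stute, W.: Convergence rates for the isotrope discrepancy. Ann. Probab. **5**, 707–723 (1977)

[19] Talagrand, M.: New concentration inequalities in product spaces. Invent. Math. **126**, 505–563 (1996)

[20] Taylor, M.E.: Partial Differential Equations III: Nonlinear Equations, 2nd edn. Springer, New York, 2011
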